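\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}

\title{How few unconditional cooperators can a network have?\\ Sharp bounds for state-based generalized reciprocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a basic model of generalized reciprocity, every individual repeatedly asks a random neighbor for help, and grants requests with a probability that increases with its accumulated payoff. If the benefit $b$ exceeds the cost $c$, at least one individual is known to become an unconditional cooperator. We determine, up to constant factors, how many must do so. For fixed $b/c>1$, the minimum over connected undirected networks with at least $n$ individuals has order $(\ln n)^{\beta}$, where $\beta=2\operatorname{arcosh}(b/c)/\ln\varphi$ and $\varphi$ is the golden ratio. The minimum of the total willingness to cooperate has order $\sqrt{\ln n}\,e^{2\sqrt{I\ln n}}$, with $I=I(b/c)$ given in closed form. Among networks of average degree at most $D$, the worst-case fraction of unconditional cooperators is $\exp(-\Theta(D^{\gamma}\ln D))$ as $D\to\infty$, where $\gamma=\ln 2/(2\ln(b/c))$. All three guarantees fail on multiplex networks. Two dimensions, each of which supports a positive fraction of unconditional cooperators by itself, can leave exactly one when individuals choose between them uniformly at random.
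\end{abstract}

\section{Introduction}

Help that is costly to give is usually explained by the prospect of a return, either from the recipient or from someone who observed the act. Generalized reciprocity asks for less. An individual who has been treated well becomes more helpful to everybody, and needs to remember nothing about its partners~\cite{vanDoorn}. Such an individual cannot direct its help, so the outcome depends on where the network sends it.

A tractable model of this mechanism was introduced by Utkovski et al.~\cite{Utkovski}, extended to general social dilemmas and to multiplex networks in~\cite{dilemmas,multiplex}, and presented in unified form in Stojkoski's thesis~\cite{thesis}. In its steady state nobody is exploited. Some individuals cooperate unconditionally, while the others ration their help so as to break even. These works measure the success of a network by its fraction of unconditional cooperators, and characterize the steady state as the one that maximizes the total willingness to cooperate without exploitation.

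Three general facts about unconditional cooperators are known when the benefit $b$ exceeds the cost $c$~\cite{Utkovski,multiplex,thesis}. There is at least one of them. On a one-dimensional (single-layer) network, each of them has $z_i\le b/c$, where the neighborhood importance index $z_i$ is the mean number of requests received per round. Finally, everybody cooperates unconditionally if everybody meets this condition. Between the extremes of one and all, the evidence comes from computations on random graphs and empirical networks. Other studies of generalized reciprocity on networks~\cite{vanDoorn,Iwagami,Dubey} and of cooperation in multiplex populations~\cite{Battiston,Chen} concern selection among competing strategies, and do not address this steady state.

Here we ask how much cooperation the rule guarantees on \emph{every} network. The index $z$ has mean one, so a fraction of at least $1-c/b$ of the population always meets the condition $z_i\le b/c$. One might therefore expect a positive fraction of unconditional cooperators. On the other hand, an individual who rations its help impoverishes its neighbors, and such a cascade might spare only the one individual promised by the known bound.

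Neither guess is correct. For fixed $b/c>1$, the least possible number of unconditional cooperators on a connected one-dimensional network grows as a power of the logarithm of its size, and we find the exponent (Theorem~\ref{thm:size}). A bound on the average degree restores a positive fraction, whose logarithm we determine up to constant factors (Theorem~\ref{thm:sparse}). We also find the least possible total willingness to cooperate, again up to constant factors (Theorem~\ref{thm:level}). With two dimensions and uniform presence in them, the known bound of one is attained in arbitrarily large populations (Theorem~\ref{thm:multiplex}). To our knowledge, none of these extremal questions has been considered before.

Some of the tools are classical. The steady state equation has the same form as the traffic equation of an overloaded queueing network~\cite{Goodman} and the clearing equation of a financial network~\cite{Eisenberg}. Our treatment of uniqueness and of time averages adapts the monotonicity and fluid-limit arguments used for such equations~\cite{Eisenberg,ChenMandelbaum}. The exponential weight in the proof of Theorem~\ref{thm:size} is that of an Agmon estimate; see~\cite{HuaLu,Keller} for estimates of this kind on graphs. The special feature here is that the edge weights and the limits on cooperation are both determined by the degrees of one simple graph.

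Section~\ref{sec:model} describes the model. Section~\ref{sec:results} establishes four basic properties and then treats network size, sparsity, the global level of cooperation and the multiplex structure in turn. Section~\ref{sec:conclusion} discusses the scope of the findings.

\section{Model}\label{sec:model}

\subsection{Network interactions}

A \emph{network} is a connected simple undirected graph on $N\ge2$ individuals, with adjacency matrix $A$, edge set $\mathcal E$ and degrees $d_i$. In round $t$ each individual sends a request to a uniformly chosen neighbor. Individual $j$ grants a request with probability $p_j(t)$, in which case it pays $c$ and the sender gains $b$. We measure payoffs in units of $c$ and assume throughout that
\[
\alpha=b/c>1 .
\]
Let $R_{ij}=A_{ij}/d_i$ be the probability that $j$ receives a request from $i$, and let $z_i=\sum_jR_{ji}$. The expected payoffs in state $p$ satisfy
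\begin{equation}\label{eq:payoff}
y_i(p)=\alpha(Rp)_i-z_ip_i,\qquad \sum_iy_i(p)=(\alpha-1)\sum_iz_ip_i .
\end{equation}

In the two-dimensional model with uniform presence~\cite{multiplex,thesis} there are two networks $A^{[0]},A^{[1]}$ on the same individuals. In each round everybody picks one of them by a fair coin and sends a request there. The request is received only if its addressee has picked the same dimension. Then \eqref{eq:payoff} holds with $R_{ij}=\frac14\sum_lA^{[l]}_{ij}/d^{[l]}_i$. Properties~\ref{p:comparison} and~\ref{p:averages} below cover both models. Everything after them is one-dimensional until Section~\ref{sec:multiplex}.

\subsection{Behavioral update and steady state}

Every individual follows the rule $p_i(t+1)=f(Y_i(t))$. Here $Y_i(t)$ is its accumulated payoff, started from any finite value, and $f:\mathbb R\to(0,1)$ is increasing, with limits $0$ and $1$ at $-\infty$ and $+\infty$. In steady state all payoffs are nonnegative, and an individual with a positive payoff cooperates with probability one. Equivalently, the steady state $p^*$ is a fixed point of
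\[
F(p)_i=\min\{1,\ \alpha(Rp)_i/z_i\}.
\]
We show below that there is exactly one positive fixed point, and that it gives the long-run behavior of the random process.

We call $i$ an \emph{unconditional cooperator} if $p_i^*=1$, and \emph{strong} if $y_i^*:=y_i(p^*)>0$. Strong individuals are unconditional cooperators. Our lower bounds count strong individuals and our constructions count unconditional cooperators, so the theorems hold for either notion. We write $\mathcal S$ for the set of strong individuals, and put
\[
m=|\mathcal S|,\qquad M=\sum_ip_i^*,\qquad z(U)=\sum_{i\in U}z_i .
\]
We call $M$ the \emph{global level of cooperation}. Since $(Rp^*)_i\le1$ and $y_i^*=0$ outside $\mathcal S$, equation \eqref{eq:payoff} gives
\begin{equation}\label{eq:strong}
1\le m\le M,\qquad z_i\le\alpha\ \text{ and }\ y_i^*\le\alpha\ \text{ for } i\in\mathcal S,\qquad \sum_iz_ip_i^*\le\frac{\alpha m}{\alpha-1}.
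\end{equation}

The letter $C$ denotes a positive constant that depends only on $\alpha$ and may change from one occurrence to the next. The constants implicit in $O(\cdot)$ and $\asymp$ also depend only on $\alpha$. We set
\[
\rho=\alpha+\sqrt{\alpha^2-1},\qquad \varphi=\frac{1+\sqrt5}2,\qquad C_*=\frac{2(\alpha+1)}{\alpha-1},
\]
and note that $1+\rho^2=2\alpha\rho$.

\section{Results}\label{sec:results}

\subsection{Analytical properties of the model}

\begin{property}[Comparison]\label{p:comparison}
The map $F$ has exactly one positive fixed point $p^*$. If $0\le p\le F(p)$, then $p\le p^*$. If $v$ is positive and $F(v)\le v$, then $p^*\le v$.
\end{property}

\begin{proof}
It suffices to show that $p\le v$ for all such $p$ and $v$, and that a positive fixed point exists. Suppose that $\lambda=\max_ip_i/v_i>1$. At a maximizer $i$ we have $v_i<p_i\le1$, and therefore $\alpha(Rv)_i\le z_iv_i$. Hence
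\[
z_ip_i\le\alpha(Rp)_i\le\lambda\alpha(Rv)_i\le\lambda z_iv_i=z_ip_i .
\]
So $y_i(v)=0$ and every neighbor of $i$ is a maximizer. By connectivity $y(v)=0$, which contradicts \eqref{eq:payoff}.

The irreducible matrix $(R_{ij}/z_i)$ has the positive left eigenvector $z$ with eigenvalue one. It thus has a positive right eigenvector $\pi\le1$ with the same eigenvalue. Then $\pi\le F(\pi)$, and the iterates of $F$ started from $\pi$ increase to a positive fixed point.
\end{proof}

\begin{property}[Time averages]\label{p:averages}
Almost surely, $\frac1t\sum_{s=1}^tp(s)\to p^*$ and $Y(t)/t\to y^*$.
\end{property}

\begin{proof}
Put $X(t)=\sum_{s=1}^tp(s)$. By the strong law for martingales with bounded increments, almost surely $Y(s)=y(X(s))+o(t)$, uniformly in $s\le t$. Fix $H>\max_i|Y_i(0)|$.

After the last time $s\le t$ with $Y_i(s)\ge-H$, we have $p_i\le f(-H)$ in all but one of the remaining rounds. Hence $Y_i(t)\ge-z_if(-H)t-o(t)$. As $H$ is arbitrary, every limit point $p$ of $X(t)/t$ has $y(p)\ge0$. So $p\le F(p)$, and $p\le p^*$.

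Now let $s\le t$ be the last time with $Y_i(s)\le H$. In the same way,
\begin{equation}\label{eq:fluid}
X_i(t)\ge\alpha(RX(s))_i/z_i+f(H)(t-s)-o(t).
\end{equation}
Apply this at time $2t$ and distinguish the cases $s\le t$ and $s>t$. This gives $X_i(2t)\ge\epsilon X_j(t)-o(t)$ for all neighbors $i,j$ and some $\epsilon>0$. The sum $\sum_jY_j$ never decreases, so $\max_jX_j(t)\ge f(-H)t/N$. By connectivity, $v_i=\liminf X_i(t)/t$ is positive for every $i$. Finally, \eqref{eq:fluid} gives $v_i\ge\min\{\alpha(Rv)_i/z_i,f(H)\}$. Letting $H\to\infty$ we get $v\ge F(v)$, and hence $v\ge p^*$.
\end{proof}

From now on the network is one-dimensional. Define
\[
u_i=d_ip_i^*,\qquad w_{ij}=\frac{A_{ij}}{d_id_j},\qquad Q_{ij}=\frac{A_{ij}}{d_jz_i}.
\]
The matrix $Q$ is stochastic: $Q_{ij}$ is the share of the requests to $i$ that come from $j$. In these variables,
\begin{equation}\label{eq:u}
u_i=\min\{d_i,\ \alpha(Qu)_i\},\qquad y_i^*=\sum_jw_{ij}(\alpha u_j-u_i),\qquad u_i\ge1 .
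\end{equation}
The last inequality is Property~\ref{p:comparison} applied to $p_i=1/d_i$. Since $w$ is symmetric, any positive numbers $g_i$ with $g_i\le1$ on $\mathcal S$ satisfy
\begin{equation}\label{eq:edge}
\sum_{\{i,j\}\in\mathcal E}w_{ij}E_{ij}=\sum_ig_iy_i^*\le\alpha m,\qquad E_{ij}:=g_i(\alpha u_j-u_i)+g_j(\alpha u_i-u_j).
\end{equation}
The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
E_{ij}\ge2\alpha\xi_i\xi_j-\xi_i^2-\xi_j^2,\qquad \xi_i:=\sqrt{g_iu_i}.
\end{equation}
We will choose $g$ so that \eqref{eq:edge} leaves little weight outside a small set. The next property turns this into a bound on the population.

\begin{property}[Size of the population]\label{p:size}
If the edges with no endpoint in a set $U$ have total $w$-weight at most $1/4$, then $N\le2|U|+2z(U)$.
\end{property}

\begin{proof}
Since $d_j\le N$, we have $N-|U|-z(U)\le\sum_{i,j\notin U}A_{ij}/d_i\le N\sum_{i,j\notin U}w_{ij}\le N/2$.
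\end{proof}

Our extremal one-dimensional networks all have the same form. A \emph{ladder} consists of classes $0,\dots,L$ of sizes $n_0,\dots,n_L$. Each member of class $\ell$ has $d_\ell^-$ neighbors in class $\ell-1$, has $d_\ell^+$ neighbors in class $\ell+1$, and has degree $d_\ell=d_\ell^-+d_\ell^+$. These numbers are positive, except that $d_0^-=d_L^+=0$. We require that $d_0=1$ and that the last two classes are completely joined. In particular, a ladder is connected.

The edges between two consecutive classes can be placed whenever $n_\ell d_\ell^+=n_{\ell+1}d_{\ell+1}^-$ and $d_\ell^+\le n_{\ell+1}$. It suffices to join the successive members of class $\ell$ to successive blocks of $d_\ell^+$ residues modulo $n_{\ell+1}$.

\begin{property}[Ladders]\label{p:ladder}
Let $r_1,\dots,r_L>\alpha$, and suppose that a ladder satisfies
\[
\theta_\ell:=\frac{d_\ell^-\,d_{\ell+1}}{d_\ell^+\,d_{\ell-1}}\ \ge\ \theta_\ell^*:=\frac{r_\ell(\alpha r_{\ell+1}-1)}{r_\ell-\alpha}\qquad(1\le\ell<L).
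\]
Then $p_i^*\le r_1\cdots r_\ell/d_\ell$ for every $i$ in class $\ell$.
\end{property}

\begin{proof}
Let $v=r_1\cdots r_\ell$ on class $\ell$. For $1\le\ell<L$, the matrix $Q$ weights the preceding and the following class in the ratio $\theta_\ell:1$. On class $\ell$ we therefore have $\alpha Qv/v=\alpha(\theta_\ell/r_\ell+r_{\ell+1})/(\theta_\ell+1)\le1$. On class $L$ we have $\alpha Qv/v=\alpha/r_L<1$, and on class $0$ we have $v=d_0$. So Property~\ref{p:comparison} applies to the vector $(v_i/d_i)$.
\end{proof}

\subsection{The role of network size}

\begin{theorem}\label{thm:size}
Fix $\alpha>1$. The least number of unconditional cooperators in a network with at least $n$ individuals is
\[
\asymp(\ln n)^{\beta}\quad\text{as }n\to\infty,\qquad\text{where }\ \beta=\frac{2\ln\rho}{\ln\varphi}=\frac{2\operatorname{arcosh}\alpha}{\ln\varphi}.
\]
\end{theorem}

For example, $b/c=3/2$ gives $\rho=\varphi^2$ and $\beta=4$. The exponent compares two rates. The edge weight must fall by a factor of about $\rho^2$ with each step away from $\mathcal S$, so the bulk of the population lies within $\ln m/(2\ln\rho)+O(1)$ steps. Along edges of significant weight, the logarithm of the number of individuals reached grows at most like a Fibonacci sequence.

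\begin{proof}[Proof of the lower bound]
Define increasing sets $V_\ell$ by $V_0=\mathcal S$ and
\[
s_\ell=\frac{|V_\ell|}{m},\qquad \Delta_\ell=(2\rho^2)^{\ell+2}s_\ell,\qquad V_{\ell+1}=V_\ell\cup\{j\text{ adjacent to }V_\ell:\ d_j\le\Delta_\ell\}.
\]
Members of $V_\ell\setminus\mathcal S$ have degree at most $\Delta_{\ell-1}$. A strong individual has $z_i\le\alpha$, so it has at most $\alpha\Delta_\ell$ neighbors of degree at most $\Delta_\ell$. Thus $s_0=1$, $s_1\le C$, and for $\ell\ge1$,
\[
s_{\ell+1}\le s_\ell+s_\ell\Delta_{\ell-1}+\alpha\Delta_\ell\le(2+\alpha)(2\rho^2)^{\ell+2}s_\ell s_{\ell-1}.
\]
For $C$ large, the numbers $x_\ell=\ln s_\ell+C(\ell+5)$ therefore obey $x_{\ell+1}\le x_\ell+x_{\ell-1}$. It follows that $\ln\Delta_\ell\le C\varphi^\ell$. Using $z_i\le\alpha$ on $\mathcal S$ and $z_i\le d_i$ elsewhere, we obtain
\begin{equation}\label{eq:fib}
|V_\ell|+z(V_\ell)\le m\exp(C\varphi^\ell).
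\end{equation}

Let $L\ge1$ be the least integer with $\rho^{2L}\ge C_*m$. The \emph{level} of $i$ is the least $\ell<L$ with $i\in V_\ell$, and is $L$ if there is none. At level $\ell$ take $g_i=\rho^{2\ell}/u_i$, so that $\xi_i=\rho^\ell$, and $g_i\le1$ on $\mathcal S$. By \eqref{eq:amgm}, the edges contribute to \eqref{eq:edge} as follows.
\begin{itemize}
\item An edge within level $\ell$ has $E_{ij}\ge2(\alpha-1)\rho^{2\ell}$.
\item An edge between consecutive levels has $E_{ij}\ge0$, because $2\alpha\rho=1+\rho^2$.
\item An edge from a level at most $k-2$ to level $k$ has $E_{ij}\ge-\rho^{2k}$. Its upper endpoint is adjacent to $V_{k-2}$ but is not in $V_{k-1}$, and so has degree above $\Delta_{k-2}$. For a given $k\ge2$, these edges have total weight at most $|V_{k-2}|/\Delta_{k-2}=m(2\rho^2)^{-k}$. Summed over $k$, they contribute at least $-m$.
\end{itemize}
If $W$ is the total weight of the edges within level $L$, then \eqref{eq:edge} gives $2(\alpha-1)\rho^{2L}W\le(\alpha+1)m$. Hence $W\le1/4$. Property~\ref{p:size} with $U=V_{L-1}$ and \eqref{eq:fib} yield $N\le2m\exp(C\varphi^L)$. Since $\varphi^L=(\rho^{2L})^{1/\beta}\le Cm^{1/\beta}$, we conclude that $\ln N\le Cm^{1/\beta}$.
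\end{proof}

\begin{proof}[Proof of the upper bound]
Put $D_0=1$, $D_1=\lceil\rho^2\rceil$ and $D_{\ell+1}=\lceil\rho^2D_\ell D_{\ell-1}\rceil$. Then $D_\ell\ge\rho^{2\ell}$, and comparison with the Fibonacci numbers gives $\ln D_\ell\ge\varphi^{\ell-2}\ln2$ for $\ell\ge1$. For $L\ge3$ let
\[
\Pi=\prod_{\ell=1}^{L-2}(D_\ell-1),\qquad n_0=\lceil D_L/\Pi\rceil .
\]
Take $n_0$ disjoint rooted trees. Each root has one child, and each vertex in generation $\ell$ has $D_\ell-1$ children, for $1\le\ell\le L-2$. Join all vertices in generation $L-1$ to the same $D_{L-1}-1$ additional hubs.

The result is a ladder with $d_\ell=D_\ell$ for $\ell<L$ and $d_L=n_0\Pi\ge D_L$. Thus $\theta_\ell\ge\rho^2$, which is the value of $\theta_\ell^*$ when all $r_\ell$ equal $\rho$. Property~\ref{p:ladder} gives $p_i^*\le\rho^{-\ell}$ on class $\ell$. So only the roots can cooperate unconditionally.

To count them, multiply the inequalities $D_{\ell+1}\le\rho^2D_{\ell-1}(D_\ell+1)$ over $1\le\ell<L$. Since $\prod_{\ell\ge1}(D_\ell+1)/(D_\ell-1)$ converges, this gives $D_LD_{L-1}\le C\rho^{2L}\,\Pi\,D_{L-1}$. Hence $n_0\le C\rho^{2L}=C\varphi^{\beta L}$, while $\ln N\ge\ln D_L\ge\varphi^{L-2}\ln2$. It remains to take the least $L\ge3$ with $\varphi^{L-2}\ln2\ge\ln n$.
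\end{proof}

\subsection{The role of network sparsity}

The average degree of these ladders tends to infinity. The next result shows that this is unavoidable. It makes no assumption on the maximal degree or on degree correlations.

\begin{theorem}\label{thm:sparse}
Fix $\alpha>1$. Let $\sigma(D)$ be the infimum of the fraction of unconditional cooperators over all networks with average degree at most $D$. Then $\sigma(D)>0$ for every $D\ge2$, and
\[
\ln\frac1{\sigma(D)}\asymp D^{\gamma}\ln D\quad\text{as }D\to\infty,\qquad\text{where }\ \gamma=\frac{\ln2}{2\ln\alpha}.
\]
\end{theorem}

\begin{proof}[Proof of the lower bound on $\sigma(D)$]
Let $K$ be the least positive integer with $\alpha^{2K}>8D$. Define
\[
B_0=\mathcal S,\qquad B_{\ell+1}=\mathcal S\cup\Big\{i:\ \sum_{j\in B_\ell}Q_{ij}\ge\frac1{2K}\Big\}.
\]
Outside $\mathcal S$ we have $u=\alpha Qu$. By induction from $u\ge1$, it follows that $u_i\ge\alpha^\ell(1-\frac1{2K})^\ell$ outside $B_\ell$. In particular $d_i\ge u_i\ge\alpha^{2K}/4>2D$ outside $B_{2K}$. Hence $|B_{2K}|\ge N/2$.

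Next we bound the growth of these sets. Since $\sum_iz_iQ_{ij}=1$ for every $j$,
\[
z(B_{\ell+1})\le\alpha m+2K|B_\ell|\le(\alpha+2K)|B_\ell| .
\]
Let $\Gamma$ be the set of all neighbors of members of $B_{\ell+1}$. Then $B_{\ell+2}\subseteq\mathcal S\cup\Gamma$, and the Cauchy--Schwarz inequality gives
\[
|\Gamma|^2\le\sum_{j\in\Gamma}\frac1{d_j}\sum_{j\in\Gamma}d_j\le z(B_{\ell+1})\,DN .
\]
Put $x_\ell=|B_\ell|/N$ and $\Omega=4(\alpha+2K)D$. As $x_0\le\sqrt{x_\ell}$, we obtain $x_{\ell+2}\le\sqrt{\Omega x_\ell}$. Iterating gives $1/(2\Omega)\le x_{2K}/\Omega\le(x_0/\Omega)^{2^{-K}}$. Therefore
\[
\frac mN\ge(2\Omega)^{-2^K}\ge\exp(-CD^\gamma\ln D),
\]
because $2^K=(\alpha^{2K})^\gamma\le CD^\gamma$.
\end{proof}

\begin{proof}[Proof of the upper bound on $\sigma(D)$]
Let $\nu=\lfloor(D/4)^{1/3}\rfloor$, and now let $K$ be the largest integer with $e^3\alpha^{2K+1}<\nu^3$. For large $D$ we have $K\ge1$ and $\nu\ge8\alpha^2K$. We use Property~\ref{p:ladder} with $L=2K+1$ and all $r_\ell$ equal to $r=\alpha(1+1/K)$. Then
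\[
r^L<\nu^3,\qquad \theta_\ell^*\le r^2K\le\nu/2 .
\]

The even classes of the ladder have sizes and degrees
\[
n_{2k}=P\,\nu^{-(2^{K-k}+K-k-1)}\quad(0\le k\le K),\qquad d_{2k}=\nu^{2^{K-k}+2},\quad d_{2k}^-=1\quad(1\le k\le K),
\]
with $d_0=1$ and $P=n_{2K}$ still to be chosen. The odd class $2k+1$ consists of $h_k$ hubs, which share the edges from the adjacent even classes equally. Their degree is $\chi_kP/h_k$, where $\chi_k>0$ depends only on $\nu$, $K$ and $k$. Since $n_{2k+2}/n_{2k}=d_{2k+2}/\nu$, we find
\[
\theta_{2k+1}=\frac{n_{2k}d_{2k}^+d_{2k+2}}{n_{2k+2}d_{2k}}\ge\frac\nu2\quad(0\le k<K),\qquad
\theta_{2k}=\frac{\chi_kh_{k-1}}{\chi_{k-1}h_kd_{2k}^+}\quad(1\le k\le K).
\]
Set $h_K=d_{2K}^+$. Choose $h_{K-1},\dots,h_0$ in this order, so large that $h_k\ge d_{2k}^+$ and $\theta_{2k+2}\ge\nu/2$. Then choose $P$ so that all class sizes and all $d_\ell^\pm$ are integers, and so large that every hub has degree at least $\nu^3$.

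Outside class $0$ all degrees are at least $\nu^3$, so $p_i^*<1$ there. The number of edges is $\sum_kn_{2k}d_{2k}\le P\nu^3\sum_k\nu^{-(K-k)}\le2P\nu^3$, so the average degree is at most $D$. The fraction of unconditional cooperators is at most $n_0/P\le\nu^{-2^K}$. Finally, $2^K\asymp D^\gamma$ and $\ln\nu\asymp\ln D$.
\end{proof}

\subsection{The global level of cooperation}

We now include the individuals who cooperate only part of the time. For $r>\alpha$ and $0\le x\le1$ define
\[
q(r)=\frac{\alpha r-1}{r-\alpha},\qquad \psi(x)=\inf_{r>\alpha}\,[\ln r+x\ln q(r)],\qquad I=\int_0^1\psi(x)\,dx .
\]
Since $q(r)>\alpha$, the function $\psi$ is increasing, and $\psi(0)=\ln\alpha>0$. Differentiation shows that for $0<x\le1$ the infimum is attained at the unique $r\in(\alpha,\rho]$ with
\[
x=x(r):=\frac{(\alpha r-1)(r-\alpha)}{(\alpha^2-1)r}.
\]
This minimizer increases with $x$, and $\psi(1)=2\ln\rho$. Integrating the identity $\psi=\ln r+x\psi'$ by parts gives $2I=3\ln\rho-\int_\alpha^\rho x(r)\,dr/r$, that is,
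\begin{equation}\label{eq:I}
I=\frac12+\frac32\ln\rho-\frac{\alpha}{\sqrt{\alpha^2-1}}+\frac{\alpha^2+1}{2(\alpha^2-1)}\ln\frac\rho\alpha .
\end{equation}
For instance, $I\approx1.84$ when $b/c=2$. Because $\psi$ is monotone, its left and right Riemann sums satisfy
\begin{equation}\label{eq:riemann}
\sum_{\ell=0}^{L-1}\psi(\ell/L)=LI+O(1),\qquad \sum_{\ell=1}^{L}\psi(\ell/L)=LI+O(1).
\end{equation}

\begin{theorem}\label{thm:level}
Fix $\alpha>1$ and let $I$ be given by \eqref{eq:I}. The least value of $M=\sum_ip_i^*$ over networks with at least $n$ individuals is
\[
\asymp\sqrt{\ln n}\ \exp\big(2\sqrt{I\ln n}\big)\quad\text{as }n\to\infty .
\]
\end{theorem}

\begin{proof}[Proof of the lower bound]
We build multipliers whose negative contribution to \eqref{eq:edge} is controlled by the identity
\begin{equation}\label{eq:budget}
\sum_{i,j}w_{ij}\,u_i\frac{d_j}{d_i}=\sum_i\frac{u_i}{d_i}=M .
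\end{equation}
Put $T=C_*M$ and $\tau=\ln T$. Going through the individuals in increasing order of $u_j$, let $g_j$ be the least of the following positive numbers:
\begin{itemize}
\item[(a)] $T/u_j$;
\item[(b)] $1$, if $j\in\mathcal S$;
\item[(c)] $q(r)g_i+\dfrac{d_j/d_i}{r-\alpha}$, for each neighbor $i$ such that $r=u_j/u_i>\alpha$.
\end{itemize}
Every edge with $u_i\le u_j$ then has $E_{ij}\ge-u_id_j/d_i$. Indeed, if $u_j\le\alpha u_i$ both terms of $E_{ij}$ are nonnegative. Otherwise the claim is a rearrangement of the bound imposed by (c).

Let $U=\{j:g_ju_j<T\}$, and let $W$ be the total weight of the edges with no endpoint in $U$. On those edges, \eqref{eq:amgm} gives $E_{ij}\ge2(\alpha-1)T$. By \eqref{eq:edge} and \eqref{eq:budget}, $2(\alpha-1)TW\le\alpha m+M\le(\alpha+1)M$. So $W\le1/4$.

Next we bound the degree of any $j\in U$. The value $g_j$ is attained in (b) or (c). If it is attained in (c) by $i$, then $u_i<u_j$ and $g_i<g_j$, so $i\in U$. Tracing back, we find a path $i_0,\dots,i_L=j$ with $i_0\in\mathcal S$, $g_{i_0}=1$ and
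\[
g_{i_k}=q_kg_{i_{k-1}}+\delta_k,\qquad r_k=\frac{u_{i_k}}{u_{i_{k-1}}},\qquad q_k=q(r_k),\qquad \delta_k=\frac{d_{i_k}/d_{i_{k-1}}}{r_k-\alpha}.
\]
Since $g_j\ge1$ we have $u_j<T$. Since $d_{i_0}=u_{i_0}$, we have
\[
d_j=u_{i_0}\prod_{k=1}^L(r_k-\alpha)\delta_k\le u_j\prod_{k=1}^L\delta_k\le T\prod_{k=1}^L\delta_k .
\]
If $L\ge1$, the recursion also gives
\[
\sum_{k=1}^L\delta_k\,q_{k+1}\cdots q_L\le g_j\le\frac{T}{r_1\cdots r_L}.
\]
Apply the inequality of arithmetic and geometric means to these $L$ terms, and then use the definition of $\psi$ and \eqref{eq:riemann}:
\[
\sum_{k=1}^L\ln\delta_k\le L\ln\frac TL-L\sum_{k=1}^L\Big(\ln r_k+\frac{k-1}L\ln q_k\Big)\le L\ln\frac TL-IL^2+CL .
\]
As $L\ln(\tau/L)\le\tau$, the right side is at most $L(\tau-\ln\tau+C)-IL^2+\tau$. Maximizing over $L$ shows that every $j\in U$ has $d_j\le\Delta$, where
\[
\ln\Delta=\frac{(\tau-\ln\tau+C)^2}{4I}+2\tau .
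\]

Thus $p_j^*\ge1/\Delta$ on $U$. It follows that $|U|\le M\Delta$ and, by \eqref{eq:strong}, that $z(U)\le CM\Delta$. Property~\ref{p:size} gives $N\le CT\Delta$. Since $\tau\le2(\tau-\ln\tau)$, the terms linear in $\tau$ can be absorbed into the square, so that $4I\ln N\le(\tau-\ln\tau+C)^2$. In other words,
\[
T/\ln T\ge\exp\big(2\sqrt{I\ln N}-C\big).
\]
As $T>2$, this also implies $\ln T\ge2\sqrt{I\ln N}-C$. Multiplying the two inequalities proves the bound.
\end{proof}

\begin{proof}[Proof of the upper bound]
We construct a ladder that follows the optimal path of the preceding proof. Let $L$ be large. For $1\le\ell\le L$, let $r_\ell$ attain $\psi_\ell:=\psi(\ell/L)$, and put $q_\ell=q(r_\ell)$ and $\Lambda=\prod_{\ell=1}^Lr_\ell q_\ell$.

\emph{Growth factors.} Using $r_\ell$ in the infimum defining $\psi_{\ell-1}$ shows that $\ln q_\ell\le L(\psi_\ell-\psi_{\ell-1})$, where $\psi_0=\ln\alpha$. Summation by parts and \eqref{eq:riemann} then give
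\[
\ln\Lambda\le\sum_{\ell=1}^L\big[\psi_\ell+(L-\ell)(\psi_\ell-\psi_{\ell-1})\big]=2LI-L\ln\alpha+O(1).
\]
So $G=\lceil e^{2LI}/\Lambda\rceil$ satisfies $G\ge\alpha^L/C\ge L$ and $G\Lambda\asymp e^{2LI}$. Consequently there is an integer $J\ge2$, depending only on $\alpha$, such that $G\lceil\Lambda\rceil\le G^{J-1}$ for all large $L$. Put
\[
k_0=1,\qquad k_\ell=G\quad(1\le\ell\le J),\qquad k_\ell=G\lceil q_1\cdots q_\ell\rceil\quad(J<\ell\le L).
\]

\emph{Degrees.} We define integers $a_\ell$ divisible by $k_\ell$, and use them to set $d_\ell^+=a_\ell$ for $0\le\ell<L$ and $d_\ell^-=a_{\ell-1}/k_{\ell-1}$ for $1\le\ell<L$. Start with $a_0=1$ and $a_1=LG$. For $1\le\ell<L$, let $a_{\ell+1}$ be the least multiple of $k_{\ell+1}$ that is at least
\begin{equation}\label{eq:recursion}
\theta_\ell^*\,k_{\ell-1}\,a_\ell\Big(1+\frac{d_{\ell-1}^-}{a_{\ell-1}}\Big),\qquad\text{where }\ \theta_\ell^*=r_\ell q_\ell\,\frac{\alpha r_{\ell+1}-1}{\alpha r_\ell-1}\ge1 .
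\end{equation}
This ensures $\theta_\ell\ge\theta_\ell^*$ whenever $d_{\ell+1}\ge a_{\ell+1}$.

The sequence $a_\ell$ is nondecreasing, so $d_\ell^-/a_\ell\le1/G\le1/L$. Also $k_{\ell-1}a_\ell\ge G^\ell$. The relative error from rounding up \eqref{eq:recursion} is therefore at most $G^{1-\ell}$ for $\ell<J$, and at most $G^{J-1-\ell}$ for $\ell\ge J$. Both kinds of error have bounded sum. The fractions in $\theta_\ell^*$ telescope, and $\alpha<r_\ell\le\rho$. Hence
\begin{equation}\label{eq:a}
a_\ell\asymp LG\prod_{j=1}^{\ell-1}r_jq_jk_{j-1}\qquad(1\le\ell\le L).
\end{equation}

\emph{Class sizes.} Put $n_0=\lceil C_0LG\Lambda\rceil$, $n_{\ell+1}=k_\ell n_\ell$ for $0\le\ell\le L-2$, and $n_L=a_{L-1}$. By \eqref{eq:a}, a large enough constant $C_0\ge1$ ensures that $n_{\ell-1}\ge a_\ell$ for $1\le\ell\le L$. So the ladder exists, its last class has degree $n_{L-1}\ge a_L$, and Property~\ref{p:ladder} applies.

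\emph{Level of cooperation.} Class $0$ contributes at most $n_0$ to $M$. Class $L$ contributes at most $n_Lr_1\cdots r_L/n_{L-1}\le\Lambda\le n_0$. By \eqref{eq:a}, any other class $\ell$ contributes at most
\[
\frac{n_\ell\,r_1\cdots r_\ell}{a_\ell}\le\frac{Cn_0\,k_{\ell-1}}{LG\,q_1\cdots q_{\ell-1}}\le\frac{Cn_0}L .
\]
Thus $M\le Cn_0\le CLe^{2LI}$.

\emph{Population.} We have $N\ge k_1\cdots k_{L-2}$. Each number $\ln(Gq_1\cdots q_\ell)$ is $O(L)$, and $J$ is a constant. Therefore
\[
\ln N\ge\sum_{\ell=0}^{L-1}\ln(Gq_1\cdots q_\ell)-CL=L\ln(G\Lambda)-L\sum_{\ell=1}^L\psi_\ell-CL\ge IL^2-CL .
\]
A choice of $L=\sqrt{(\ln n)/I}+O(1)$ thus gives $N\ge n$, together with the stated bound on $M$.
\end{proof}

\subsection{The role of the multiplex structure}\label{sec:multiplex}

The three lower bounds rest on the change of variables \eqref{eq:u}, which uses a single degree for each individual. With two dimensions the bounds themselves fail, even though the benefit and the cost are the same in both.

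\begin{theorem}\label{thm:multiplex}
For every $\alpha>1$ there are constants $D,\eta>0$ and arbitrarily large two-dimensional multiplex networks with the following properties. Each dimension is connected, has average degree at most $D$, and has at least $\eta N$ unconditional cooperators when used alone. Under uniform presence in the two dimensions there is exactly one unconditional cooperator, and $M<2$.
\end{theorem}

\begin{proof}
Fix an integer $\kappa>4\alpha$, and put $\epsilon=1/(4\alpha\kappa)$ and $h=\lceil\epsilon^{-2}\rceil$. The individuals are $h$ hubs and the vertices of a complete $\kappa$-ary tree with generations $0,\dots,L$. Place the tree edges between generations $\ell$ and $\ell+1$ in dimension $\ell\bmod2$. For $\ell<L$, join generation $\ell$ to all hubs in the other dimension. Join generation $L$ to all hubs in both dimensions.

Each dimension is connected and has average degree at most $D=2(h+1)$. Theorem~\ref{thm:sparse} supplies $\eta=\sigma(D)$.

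The map $F$ does not change when $R$ is rescaled, so for the multiplex we may take $R_{ij}=\sum_lA_{ij}^{[l]}/d_i^{[l]}$. Let $v=\epsilon^\ell$ on generation $\ell$ and $v=\epsilon^{L+1}$ on the hubs. We check that $F(v)\le v$. This is immediate at the root. A vertex $i$ in generation $\ell\ge1$ has $z_i\ge1/\kappa$, because of the requests from its parent. Summing over its children, its parent and the hubs gives
\[
\frac{\alpha(Rv)_i}{z_i}\le\alpha\kappa\Big(\epsilon^{\ell+1}+\frac{\epsilon^{\ell-1}}h+2\epsilon^{L+1}\Big)\le4\alpha\kappa\epsilon^{\ell+1}=\epsilon^\ell .
\]
The sum of $v$ over the tree is at most $\sum_{\ell\ge0}(\kappa\epsilon)^\ell\le4/3$. A hub $i$ has degree at least $\kappa^L$ in each dimension, and $z_i\ge\kappa^L/h$. Hence $\alpha(Rv)_i/z_i\le3\alpha h\kappa^{-2L}$. This is at most $\epsilon^{L+1}$ for large $L$, because $\kappa^2\epsilon>1$.

By Property~\ref{p:comparison}, $p^*\le v$. So only the root can cooperate unconditionally, and by \eqref{eq:strong} it does. Finally, $M\le4/3+h\epsilon^{L+1}<2$ for large $L$.
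\end{proof}

\section{Conclusion}\label{sec:conclusion}

For any fixed $b/c>1$, generalized reciprocity on connected one-dimensional networks produces a number of unconditional cooperators that tends to infinity with the population. In the worst case this number is only a power of $\ln N$, although at least $(1-c/b)N$ individuals meet the local condition $z_i\le b/c$. Counting the individuals who meet that condition can therefore overestimate unconditional cooperation by a factor $N^{1-o(1)}$. A bound on the average degree limits the discrepancy to a constant factor. An additional dimension is known to be able to support cooperation in a dimension where it would otherwise be impossible~\cite{multiplex,thesis}. Theorem~\ref{thm:multiplex} shows that it can also remove almost all of the cooperation that each dimension would sustain alone.

The results are asymptotic, with constants that depend on $b/c$, and they assume that everybody follows the update rule. It also matters that the recipient chooses whom to ask. In the donation model of~\cite{dilemmas,thesis}, where the donor chooses the recipient, a star with more than $b/c$ leaves already has a single unconditional cooperator. A natural next question is whether the collapse in Theorem~\ref{thm:multiplex} can persist when individuals learn which dimension to attend, as they do under the adaptive rule of~\cite{multiplex,thesis}.

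\end{document}
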